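# Householder and Student Count Their Multiplications

Claude

*Autonomous unpublished manuscript*

**Summary.** Elton and Gardner gave a simple formula for $n-p$ independent residuals in a normal linear regression with an $n\times p$ design matrix $X$. We ask how far it can be improved by linear algorithms (additions, and multiplications by constants), when work depending only on $X$ is free. Starting from the observations, the formula takes about $2pn$ multiplications for tall thin $X$. We obtain the same vector with $(p+1)n-1$, for every $X$ of full rank. Our main result is a lower bound that matches this to within $p(p+1)$: for almost every $X$, every linear algorithm, for every choice of independent residuals, needs at least $(p+1)(n-p)-1$ multiplications. Counting parameters gives only $p(n-p)$.

The same lower bound holds for additions, where it is exact for $p=1$. If the ordinary residuals are supplied as input, then for almost every $X$ no linear algorithm saves more than $p(p+1)/2$ operations of either kind over the original formula.

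## 1. Introduction.

**The price of a reflection.** How many multiplications does a Householder reflection cost? Anyone who has programmed one will say two per coordinate: one to form an inner product, and one to subtract a multiple of the Householder vector. So $p$ reflections ought to cost $2p$ per coordinate. On the other hand, they are described by only $p$ numbers per coordinate, and an optimist might hope to use each number once. The answer turns out to be $p+1$.

The question comes from regression. Let $X$ be $n\times p$ of full rank, with $1\le p<n$, and put $m=n-p$. Let $Y\sim N(X\beta,\sigma^2I_n)$, let $P$ be the orthogonal projection onto $col(X)$, and let $R=(I-P)Y$ be the ordinary residuals. As in Elton and Gardner [**3**], a superscript $(p)$ selects the first $p$ rows and a subscript $(p)$ the last $m$.

Call an $m\times n$ matrix $A$ a *residual matrix* for $X$ if

$$AA^T=I_m,\qquad AX=0.$$

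These conditions say exactly that $W=AY\sim N(0,\sigma^2I_m)$ for every $\beta$. They imply $A^TA=I-P$, so $W^TW=R^TR$. There are many choices, among them those of Theil [**9**] and of Brown, Durbin and Evans [**1**]. Elton and Gardner take the last $m$ rows of the product of the reflections in the Householder QR factorization of $X$. With the standard signs, and with $T$ the triangular factor, they show that

$$W=R_{(p)}+X_{(p)}\left(T-X^{(p)}\right)^{-1}R^{(p)}=Y_{(p)}-X_{(p)}\beta^*,\tag{1}$$

where $\beta^*$ is a linear function of $Y$. With its coefficient matrix prepared in advance, the first expression takes $pm$ multiplications and $pm$ additions, starting from $R$. The second takes $pn+pm$ multiplications, starting from $Y$.

***Computational Setup:*** A *linear algorithm* starts with the coordinates of its input. Each step adds or subtracts two available values (an *addition*), or multiplies an available value by a real constant (a *multiplication*). The outputs are among the values obtained. This is the usual setting for fast linear transforms [**2**, Ch. 13]. The algorithm and its constants may depend on $X$ in any way, and preparing them costs nothing, as is appropriate when one design serves many response vectors.

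Call $X$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $X$ is generic. Lower bounds need some such hypothesis: for Student's design $X=\mathbf 1$, formula (1) takes just two multiplications.

**Theorem 1.** *Let $X$ be any $n\times p$ matrix of full rank, with $p<n$.*

*(a) A linear algorithm computes the vector $W$ in (1) from $Y$ with at most $(p+1)n-1$ multiplications.*

*(b) For some residual matrix $A$, a linear algorithm computes $AY$ with at most $(p+1)m+7p\sqrt m$ multiplications.*

One might expect to save more by choosing the residual matrix cleverly, since it can be multiplied on the left by any $m\times m$ orthogonal matrix. The main theorem says that all this freedom buys almost nothing.

**Theorem 2.** *Let $X$ be generic, and let $A$ be any residual matrix for $X$. Every linear algorithm for $Y\mapsto AY$ uses at least*

$$(p+1)(n-p)-1$$

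*multiplications. This remains true if multiplications by algebraic numbers are free.*

The bounds in Theorems 1(a) and 2 differ by $p(p+1)$, whatever $n$ is. By Theorem 1(b), the minimum for generic $X$ is also $(1+O(m^{-1/2}))(p+1)m$, uniformly in $p$.

**Theorem 3.** *Let $X$ be generic, and let $A$ be any residual matrix for $X$. Every linear algorithm for $Y\mapsto AY$ uses at least $(p+1)(n-p)-1$ additions. For $p=1$ this bound, $2n-3$, is attained by a suitable $A$.*

When $p=1$, one coefficient of $\beta^*$ can be absorbed into $X_{(p)}$, and (1) then takes $2n-2$ operations of each kind. So for a single generic predictor, at most one multiplication and one addition can be saved.

The first expression in (1) starts from $R$, and so exploits the knowledge that its input lies in $col(X)^\perp$. For that task it is nearly optimal for every $p$ that is small compared with $n$.

**Theorem 4.** *Let $X$ be generic, and let $B$ be any $m\times n$ matrix such that $BR\sim N(0,\sigma^2I_m)$. Every linear algorithm for multiplication by $B$ uses at least $pm-p(p+1)/2$ multiplications, and at least that many additions.*

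**Back to statistics.** Most regressions have an intercept. It costs almost nothing.

**Corollary 5.** *Let $2\le p<n$ and $X=[\,\mathbf 1\ \ X'\,]$, with $X'$ generic. The least number of multiplications in a linear algorithm for $Y\mapsto AY$, over all residual matrices $A$, lies between $p(n-p)-1$ and $p(n-1)+1$.*

Thus the slope-and-intercept formula of [**3**, Corollary 5], which can be evaluated with $2n+O(1)$ multiplications, is optimal up to an additive constant for a generic predictor. With one more predictor, the evident count $4n+O(1)$ drops to $3n+O(1)$.

Elton and Gardner remark that their residuals are about as easy to compute as the ordinary ones. This stays true when both are computed with as few multiplications as possible.

**Theorem 6.** *For generic $X$, the least number of multiplications in a linear algorithm for $Y\mapsto R$ lies between $(p+1)(n-p)$ and $(p+1)n+p-1$.*

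**What was known.** For tall thin $X$, the best linear algorithms we know of in the literature use $2pn$ multiplications to leading order. That is the count for Householder reflections and for fast Givens rotations [**4**]. Irving [**5**] reduced the *storage* for the reflections to the optimal $pm$ numbers, but applying them still takes $4pm+2p$ operations, about half of them multiplications. On the other side, the transcendence degree method of Motzkin and Belaga [**2**, Ch. 5] gives the lower bound $pm$, the number of parameters in $col(X)$. We get past that by showing that orthogonality forces at least $m-1$ independent relations among the constants of any algorithm.

The construction borrows a known device. A product $b(y+a)$ can do the work of both $by$ and $ba$, provided the unwanted terms are cheap to remove. This is how one halves the multiplications in a symmetric matrix-vector product; see Solomonik, Demmel and Hoefler [**8**, §3.3], and Ye and Lim [**11**, §14] for the optimal bilinear count. It does not apply directly to a reflection, whose update must wait for its inner product. We pair each update with the *next* inner product.

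*Remark.* The algorithm in Theorem 1(a) trades multiplications for additions, of which it uses $(3p+1)n+O(p^2)$. We make no claim about running time or rounding error. Also, linearity is essential in Theorem 2. Winograd's inner product identity [**10**], which multiplies data by data, evaluates (1) with at most $(p+\frac12)n+O(p)$ multiplications for even $p$.

## 2. Reflections that Share their Multiplications.

Write $b\circ y$ for the coordinatewise product of two vectors.

**Lemma 7.** *Fix $z_1,\dots,z_q\in\mathbb R^N$ and numbers $\theta_{jl}$, $l<j$. For data $y\in\mathbb R^N$ and $\zeta\in\mathbb R^q$, define*

$$\sigma_j=z_j^Ty+\zeta_j-\sum_{l<j}\theta_{jl}\sigma_l,\qquad j=1,\dots,q.$$

*A linear algorithm computes $y-\sum_j\sigma_jz_j$ with $(q+1)N+q-1$ multiplications, plus one for each non-zero $\theta_{jl}$.*

*Proof.* Put $z_0=z_{q+1}=0$, and prepare the differences $b_j=z_{j+1}-z_j$ for $0\le j\le q$. Let $a_0=0$ and $a_j=\sigma_1+\dots+\sigma_j$. At stage $j=0,\dots,q$, the numbers $z_j^Ty$ and $\sigma_1,\dots,\sigma_j$ are known. Compute

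$$t_j=b_j\circ(y+a_j\mathbf 1),$$

using $N$ multiplications. If $j<q$, the next inner product is

$$z_{j+1}^Ty=z_j^Ty+\mathbf 1^Tt_j-(\mathbf 1^Tb_j)\,a_j.$$

This costs one more multiplication, or none when $j=0$. Then $\sigma_{j+1}$ is obtained from its definition.

Since $\sum_jb_j=0$, the terms involving $y$ cancel when the $t_j$ are added:

$$\sum_{j=0}^qt_j=\sum_{j=0}^qa_j(z_{j+1}-z_j)=\sum_{j=1}^q(a_{j-1}-a_j)z_j=-\sum_{j=1}^q\sigma_jz_j.$$

The answer is $y+\sum_jt_j$. □

*Proof of Theorem 1.* (a) Write the reflections as $H_j=I-h_jh_j^T$, where $\|h_j\|^2=2$ and the first $j-1$ coordinates of $h_j$ vanish. Then

$$H_p\cdots H_1Y=Y-\sum_j\sigma_jh_j,\qquad \sigma_j=h_j^TY-\sum_{l<j}(h_j^Th_l)\sigma_l.$$

(This is the recursion behind the compact WY representation [**7**].) We want the last $m$ coordinates. Apply Lemma 7 with

$$y=Y_{(p)},\qquad z_j=(h_j)_{(p)},\qquad \zeta_j=\big(h_j^{(p)}\big)^TY^{(p)},\qquad\theta_{jl}=h_j^Th_l.$$

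The $\zeta_j$ take $p(p+1)/2$ multiplications in all. The total is at most

$$(p+1)m+(p-1)+\frac{p(p-1)}2+\frac{p(p+1)}2=(p+1)n-1.$$

(b) Use Irving's banded form [**5**], obtained as follows. Multiply $X$ on the right by an orthogonal matrix that makes its last $p$ rows upper triangular. The column space is unchanged, and column $j$ now vanishes below row $m+j$. By induction, the Householder vector $h_j$ for this matrix is supported on coordinates $j,\dots,m+j$.

A run of $q$ consecutive reflections therefore involves only $m+q$ coordinates. Lemma 7, with $\zeta=0$, applies the run with at most

$$(q+1)(m+q)+q-1+\frac{q(q-1)}2\le(q+1)m+3q^2$$

multiplications. Let $s=\lceil\sqrt m\,\rceil$, and divide the reflections into $\lceil p/s\rceil$ runs of length at most $s$. The total is at most

$$pm+(p/s+1)m+3ps\le(p+1)m+7p\sqrt m.\qquad\square$$

## 3. The Extra Multiplication Cannot be Avoided.

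The idea is to move $X$ a little and watch the constants of the algorithm move. An algorithm for one particular $X$ is not given as a differentiable function of $X$, so we differentiate algebraically.

A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(ab)=aDb+bDa$. The derivations form a real vector space. They vanish on algebraic numbers, and their values on an algebraically independent set can be prescribed arbitrarily [**6**, Ch. VIII, §5]. We apply them to matrices entry by entry. In particular, **if $X$ is generic, then $DX$ can be any real $n\times p$ matrix.**

**Lemma 8.** *Suppose a linear algorithm computes $Y\mapsto AY$. Let $c_1,\dots,c_N$ be the constants in its multiplications by non-algebraic numbers, listed with repetition. There are vectors $u_k,v_k$ and numbers $\tau_{lk}$ such that, for every derivation $D$, with $\gamma_k=Dc_k$,*

$$DA=\sum_k\gamma_ku_kv_k^T,\qquad Dv_l=\sum_k\gamma_k\tau_{lk}v_k.$$

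*Proof.* Identify each value in the algorithm, a linear form in $Y$, with its coefficient vector. Let $v_k$ be the value that is multiplied by $c_k$. We claim that every value $g$ satisfies $Dg=\sum_k\gamma_k\tau_k(g)v_k$, for numbers $\tau_k(g)$ independent of $D$.

The inputs have $Dg=0$. The property is preserved by sums, differences and algebraic multiples. It is preserved by the other multiplications because $D(c_kv_k)=\gamma_kv_k+c_kDv_k$. Now apply the claim to the rows of $A$ and to the $v_l$. □

Orthogonality will give linear relations among quadratic forms that factor. Write $u\odot w$ for the form $x\mapsto(u^Tx)(w^Tx)$, which is zero only if $u=0$ or $w=0$. Given finitely many pairs $(u_k,w_k)$ in a Euclidean space, put $q_k=u_k\odot w_k$. For a set $S$ of indices, put

$$\rho(S)=\dim\operatorname{span}\{q_k:k\in S\},\qquad E(S)=\operatorname{span}\{u_k,w_k:k\in S\}.$$

Let $\rho$ be the dimension of the span of all the $q_k$.

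Call a non-empty set $S$ *connected* if its forms are non-zero and it has no partition into non-empty sets $S',S''$ with $\rho(S)=\rho(S')+\rho(S'')$. By repeated splitting, the indices with $q_k\neq0$ divide into connected *components*, whose spans of forms have a direct sum.

**Lemma 9.** *(a) If $S$ is connected, then $\dim E(S)\le\rho(S)+1$. If also $u_k=w_k$ for some $k\in S$, then $\dim E(S)\le\rho(S)$.*

*(b) Fix a vector $x_S$ for each component $S$. As $\gamma$ ranges over the solutions of $\sum_k\gamma_kq_k=0$, the vectors*

$$\sum_S\sum_{k\in S}\gamma_k\,(w_k^Tx_S)\,u_k$$

*form a space of dimension at most $\rho$. The dimension is at most $\rho-1$ if $u_k=w_k\neq0$ for some $k$.*

We put off the proof in order to show what the lemma is for. Ordinary residuals are the easier case.

*Proof of Theorem 6.* For the upper bound, apply Lemma 7 with $y=Y$, with the $z_j$ an orthonormal basis of $col(X)$, and with $\zeta=0$ and $\theta=0$.

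For the lower bound, an algorithm for $I-P$ gives one for the orthogonal matrix $U=I-2P$ with no further multiplications. Write $DU=\sum\gamma_ku_kv_k^T$ as in Lemma 8. Let $\Gamma\subset\mathbb R^N$ be the linear space of all vectors $\gamma$ that arise from derivations. Differentiating $PX=X$ gives

$$(DU)X=-2(I-P)\,DX.$$

The right side ranges over a space of dimension $pm$, so $\dim\Gamma\ge pm$.

Put $w_k=Uv_k$. Differentiating $UU^T=I$ gives $\sum\gamma_kq_k=0$ on $\Gamma$, so $N\ge pm+\rho$. Fix a non-zero $\xi\in col(X)$, and take every $x_S$ to be $U\xi$. For $\gamma\in\Gamma$, the vector in Lemma 9(b) is then $(DU)\xi$, which ranges over all of $col(X)^\perp$. Hence $\rho\ge m$. □

A residual matrix has a kernel, and this causes a difficulty. A multiplication whose operand lies in $col(X)$ contributes nothing to the derivative of $AA^T$, so it escapes the argument just given. But an algorithm that has produced a vector in $col(X)$ must keep it there as $X$ moves, and this imposes relations of its own.

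*Proof of Theorem 2.* Use Lemma 8, and again let $\Gamma\subset\mathbb R^N$ be the space of vectors $\gamma$ arising from derivations. Put $w_k=Av_k$ and $q_k=u_k\odot w_k$. Differentiating $AA^T=I$ and $AX=0$ gives

$$\sum_k\gamma_kq_k=0,\tag{2}$$

$$(DA)X=-A\,DX.\tag{3}$$

The right side of (3) can be any $m\times p$ matrix. Therefore $\dim\Gamma\ge pm$. Moreover, for each fixed non-zero $\xi\in col(X)$,

$$(DA)\xi=\sum_k\gamma_k(v_k^T\xi)\,u_k\quad\text{ranges over all of }\mathbb R^m.\tag{4}$$

It remains to show that $\Gamma$ has codimension at least $m-1$.

Call a set $S$ of indices *exceptional* if $\dim E(S)\le\rho(S)+1$ and $\operatorname{span}\{v_k:k\in S\}$ contains a non-zero vector of $col(X)$.

*Case 1: no set is exceptional.* If $w_k=0$, then $v_k\in\ker A=col(X)$. This forces $v_k=0$, since otherwise $\{k\}$ would be exceptional. So the indices with $q_k=0$ contribute nothing to (4).

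Let $S$ be a component. It satisfies $\dim E(S)\le\rho(S)+1$ by Lemma 9(a). Since it is not exceptional, $A$ is one-to-one on $\operatorname{span}\{v_k:k\in S\}$. Fix a non-zero $\xi\in col(X)$. For each component there is then a vector $x_S$ with $w_k^Tx_S=v_k^T\xi$ for all $k\in S$. Now (2), (4) and Lemma 9(b) give $\rho\ge m$. By (2), the codimension of $\Gamma$ is at least $m$.

*Case 2: some set $S$ is exceptional.* Choose

$$0\ne\xi=\sum_{l\in S}\lambda_lv_l\in col(X),$$

and put $\tau_k=\sum_{l\in S}\lambda_l\tau_{lk}$. By Lemma 8,

$$D\xi=\sum_{l\in S}(D\lambda_l)v_l+\sum_k\gamma_k\tau_kv_k.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $E(S)^\perp$. Differentiate $A\xi=0$, and then apply $\Pi$. The terms containing $D\lambda_l$ disappear, because $\Pi w_l=0$ for $l\in S$. What remains is

$$\sum_k\gamma_k\left[(v_k^T\xi)\,\Pi u_k+\tau_k\,\Pi w_k\right]=0.\tag{5}$$

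Adjoin to $\mathbb R^m$ a new orthogonal unit vector $e$, and define

$$u_k'=\Pi u_k+\tau_ke,\qquad w_k'=\Pi w_k+(v_k^T\xi)e,\qquad q_k'=u_k'\odot w_k'.$$

Include one further pair $u_0'=w_0'=e$, with form $q_0'=e\odot e$. Let $\rho'$ be the dimension of the span of $q_0',\dots,q_N'$.

For $\gamma\in\Gamma$, expand $\sum_{k\ge1}\gamma_kq_k'$. The part without $e$ vanishes by (2), and the part linear in $e$ vanishes by (5). So $\sum_{k\ge0}\gamma_kq_k'=0$ for a suitable number $\gamma_0$.

Apply Lemma 9(b) to the primed pairs, choosing the vector $e$ for every component. The resulting vector is $\sum_{k\ge0}\gamma_k(w_k'^Te)u_k'$, since pairs with $q_k'=0$ contribute zero. Its part in $\mathbb R^m$ is $\Pi(DA)\xi$, which by (4) ranges over all of $E(S)^\perp$. Because $u_0'=w_0'\neq0$, the lemma gives

$$\rho'-1\ge m-\dim E(S).$$

Now let $\Gamma'$ consist of all $\gamma\in\mathbb R^N$ for which $\sum_{k\ge1}\gamma_kq_k'$ is a multiple of $q_0'$. This space contains $\Gamma$ and has codimension $\rho'-1$. It also contains every vector supported on $S$, since $q_k'$ is a multiple of $q_0'$ for $k\in S$. Consequently (2) imposes at least $\rho(S)$ independent conditions within $\Gamma'$. The codimension of $\Gamma$ is therefore at least

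$$m-\dim E(S)+\rho(S)\ge m-1.$$

In both cases, $N\ge pm+m-1$. □

*Proof of Lemma 9.* (a) We build up $S$ a few indices at a time, as in the ear decomposition of a connected matroid. For a single index, $\dim E-\rho\le1$, and this difference is $0$ if $u_k=w_k$. So it suffices to enlarge any non-empty proper subset $S'\subset S$ without increasing $\dim E-\rho$.

By connectedness, there is a set $J\subset S\setminus S'$ whose span of forms meets that of $S'$ in a non-zero form

$$q=\sum_{k\in J}\lambda_kq_k.$$

Take $J$ minimal. Then every $\lambda_k$ is non-zero, and the forms indexed by $J$ are independent. Also, the span of any proper subfamily of them meets the span for $S'$ only in zero. Hence

$$\rho(S'\cup J)=\rho(S')+|J|-1.$$

Define $\phi(x)=(u_k^Tx,\,w_k^Tx)_{k\in J}\in\mathbb R^{2|J|}$, and let $Z=E(S')^\perp$. Then

$$\dim\phi(Z)=\dim E(S'\cup J)-\dim E(S').$$

We have $q(x)=\Omega(\phi(x))$, where $\Omega=\sum_{k\in J}\lambda_ks_kt_k$ is a non-degenerate quadratic form on $\mathbb R^{2|J|}$.

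Since $q$ lies in the span for $S'$, it satisfies $q(x+z)=q(x)$ for all $z\in Z$. Thus $\phi(Z)$ is $\Omega$-orthogonal to the whole range of $\phi$, and their dimensions add up to at most $2|J|$. Since $q\ne0$, the space $\phi(Z)$ is a proper subspace of that range. So $2\dim\phi(Z)+1\le2|J|$, that is, $\dim\phi(Z)\le|J|-1$. Passing from $S'$ to $S'\cup J$ is the required enlargement.

(b) The spans for the components have a direct sum, so $\sum_{k\in S}\gamma_kq_k=0$ for each component $S$. The contribution

$$y_S=\sum_{k\in S}\gamma_k(w_k^Tx_S)u_k$$

lies in $E(S)$, and $x_S^Ty_S=\sum_{k\in S}\gamma_kq_k(x_S)=0$. If $x_S\perp E(S)$, then $y_S=0$. Otherwise $y_S$ lies in a fixed hyperplane of $E(S)$. Either way, it ranges over a space of dimension at most $\dim E(S)-1$. Apply (a) and sum over the components. □

*Proof of Corollary 5.* Let $A_0$ be the $(n-1)\times n$ residual matrix that (1) gives for the design $\mathbf 1$. Its entries are algebraic, and

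$$(A_0Y)_j=Y_{j+1}-\overline Y-\frac{Y_1-\overline Y}{\sqrt n+1}.$$

The quantity subtracted from $Y_{j+1}$ is a fixed combination of $Y_1$ and $\sum_iY_i$, so $A_0Y$ takes two multiplications. Follow this by Theorem 1(a) for the $(n-1)\times(p-1)$ design $A_0X'$. The composite is a residual matrix for $X$, and it costs at most $2+p(n-1)-1$ multiplications.

Conversely, $A_0X'$ is generic, since $A_0$ has algebraic entries and independent rows. If $A$ is a residual matrix for $X$, then $AA_0^TA_0=A$. It follows that $AA_0^T$ is a residual matrix for $A_0X'$. An algorithm for $A$ gives one for $AA_0^T$ using only additional algebraic constants. Theorem 2 now gives the lower bound $p(n-p)-1$. □

## 4. Additions, and Starting from the Residuals.

*Proof of Theorem 3.* Suppose there are $L$ additions. Absorbing the multiplications, write the algorithm as a list of nodes $g_l=\alpha_lf+\beta_lf'$, where $f,f'$ are inputs or earlier nodes. Each output is a constant times an input or a node. Nodes with $\alpha_l=\beta_l=0$ may be discarded, so assume there are none.

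The matrix computed is a polynomial function, with integer coefficients, of these $2L+m$ constants. Let $\mathcal L$ be the range of its differential at their actual values.

We may multiply $\alpha_l,\beta_l$ by $t$, and divide by $t$ every coefficient with which $g_l$ is used, without changing the output. This gives $L$ vectors in the kernel of the differential. They are independent: in a non-trivial combination, the coordinates belonging to $(\alpha_l,\beta_l)$ for the earliest node involved cannot both vanish. So

$$\dim\mathcal L\le L+m.$$

By the chain rule, $\mathcal L$ contains $DA$ for every derivation $D$. These matrices form a space of dimension at least $pm$, by (3), and they lie in the kernel of

$$\Sigma(Z)=ZA^T+AZ^T.$$

Rescaling outputs and inputs shows that $\mathcal L$ also contains all matrices $diag(\lambda)A$ and $A\,diag(d)$. Thus $\Sigma(\mathcal L)$ contains the diagonal matrices and all the matrices $A\,diag(d)A^T$. Put

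$$\mathcal D=\{d\in\mathbb R^n: A\,diag(d)A^T\text{ is diagonal}\}.$$

We have shown that

$$L+m\ge pm+m+n-\dim\mathcal D.$$

It is enough to prove that $\dim\mathcal D\le p+1$.

Let $a_i^T$ be row $i$ of $A$. For $d\in\mathcal D$, let $\lambda_i$ be the $i$th diagonal entry of $A\,diag(d)A^T$. Then $A(d\circ a_i-\lambda_ia_i)=0$, so

$$d\circ a_i-\lambda_ia_i=X\eta_i$$

for a unique $\eta_i\in\mathbb R^p$. The right side vanishes wherever $a_i$ does, and any $p$ rows of a generic $X$ are independent.

Suppose some $a_i$ has $r<p$ zero entries. Then $\eta_i$ is confined to a space of dimension $p-r$. The vector $d$ is determined linearly by $\lambda_i$, $\eta_i$ and its $r$ entries at those zeros. So $\dim\mathcal D\le1+(p-r)+r=p+1$.

Otherwise every $\eta_i$ is zero, and $d$ is constant on the support of each $a_i$. For $j\neq k$ we have $(A^TA)_{jk}=-P_{jk}\ne0$, since $P_{jk}$ is a rational function of $X$ over $\mathbb Q$ that is not identically zero. Hence any two coordinates lie in a common support, and $\dim\mathcal D=1$. This proves the lower bound.

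For $p=1$ and $X=(x_1,\dots,x_n)^T$, use the recursive residuals [**1**], which are the normalizations of

$$Y_{j+1}-x_{j+1}\frac{x_1Y_1+\dots+x_jY_j}{x_1^2+\dots+x_j^2},\qquad j=1,\dots,n-1.$$

The running sums take $n-2$ additions, and the differences take $n-1$. □

*Proof of Theorem 4.* Let $N$ be either the number of multiplications or the number of additions. In both cases, the rows of $B$ can be rescaled by non-zero factors to give a matrix $B_0$ whose entries are integer polynomials in at most $N$ real numbers. For multiplications, use the constants themselves. For additions, keep track of each value only up to a scalar. The identity $\alpha f+\beta f'=\alpha(f+(\beta/\alpha)f')$, for $\alpha\neq0$, shows that each addition introduces at most one new number.

The hypothesis on $B$ says that $B_0(I-P)B_0^T$ is diagonal and non-singular. Let $M$ and $Q$ have orthonormal columns spanning $col(X)^\perp$ and $col(X)$, respectively. Then $B_0M$ is invertible. Differentiating $P^2=P=P^T$ gives

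$$DP=MZQ^T+QZ^TM^T,\qquad Z=M^T(DP)Q.$$

Since $M^T(DP)X=M^TDX$, the matrix $Z$ can be any $m\times p$ matrix. The derivations with $DB_0=0$ have codimension at most $N$, so they give a space of matrices $Z$ of dimension at least $pm-N$. We show that this space has dimension at most $p(p+1)/2$.

Choose $Q=[\,Q_1\ \ Q_2\,]$ so that $B_0Q_2=0$ and $G=B_0Q_1$ has independent columns, say $r$ of them. Split $Z=[\,Z_1\ \ Z_2\,]$ accordingly, and suppose $DB_0=0$.

Differentiating $PQ_2=Q_2$ and $B_0Q_2=0$ gives $Z_2=M^TDQ_2$ and $B_0\,DQ_2=0$. Now $\ker B_0$ has dimension $p$ and contains the $p-r$ columns of $Q_2$, which $M^T$ annihilates. So every column of $Z_2$ lies in the fixed space $M^T\ker B_0$, of dimension at most $r$. This allows at most $r(p-r)$ dimensions for $Z_2$.

Put $J=B_0MZ_1$, which determines $Z_1$. The matrix

$$B_0(DP)B_0^T=JG^T+GJ^T$$

is diagonal. Its quadratic form vanishes on $\ker G^T$, which has codimension $r$, so it has at most $r$ positive entries. But any space of diagonal matrices of dimension $r+1$ contains a matrix with $r+1$ entries equal to $1$. Hence the diagonal matrices that occur span at most $r$ dimensions. The kernel of $J\mapsto JG^T+GJ^T$ consists of the matrices $GK$ with $K$ skew-symmetric, and has dimension $r(r-1)/2$. This allows at most $r(r+1)/2$ dimensions for $Z_1$.

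Altogether,

$$pm-N\le r(p-r)+\frac{r(r+1)}2\le\frac{p(p+1)}2.\qquad\square$$

Two questions about additions are left unanswered here. We have not determined the coefficient of $n$ for fixed $p\ge2$. And Student's own design is not generic, so we have not shown that it needs $2n-3$ additions.
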